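\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newcommand{\prob}[1]{\mathsf{Pr}\left( #1 \right)}
\newcommand{\E}{\mathsf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\EMone}{$\mathsf{EM}_1$}
\newcommand{\EMtwo}{$\mathsf{EM}_2$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Tight Bounds on the Time, Energy and Error of Oblivious MAX
  Computation in Noisy Random Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study computation of the maximum of $n$ bits in a random planar
  network with noisy links and transmission radius
  $\Theta(\sqrt{\log n/n})$. Protocols are oblivious: the transmission
  schedule is fixed, although a node may choose when to listen. For
  every error probability $\delta\le 1/3$ we determine, up to constant
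  factors, the least time and the tradeoff between transmissions and
  receptions, and we attain them together. For constant $\delta$, the
  protocol of Kanoria and Manjunath uses $\Theta(n\log n)$ energy when
  receptions are charged. We show that the least expected energy is
  $E_t\,n\log^* n\pm O(n)$, where $E_t$ is the cost of a transmission,
  and that the least worst-case energy is
  $\Theta(n\sqrt{\log\log n})$.
\end{abstract}

\section{Introduction}
We study the computation of the maximum (MAX) of one-bit readings held
by $n$ sensors, which are scattered at random in a square and
communicate over short, noisy wireless links. We ask how the time and
the energy needed depend on $n$ and on the allowed error probability
$\delta$. Energy is spent both in transmitting and in receiving.

In a noisy broadcast network, where every node hears every other, all
the bits can be collected with $O(n\log\log n)$ transmissions
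\cite{Gallager88}, and this is optimal \cite{Goyal08}. For MAX, Feige
and Kilian \cite{Feige00} used $O(n\log^* n)$ transmissions and Newman
\cite{Newman04} used $O(n)$. In a random planar network the histogram
can be computed with $O(n\log\log n)$ transmissions \cite{Ying06}, and
this many are needed for parity \cite{Dutta08a} and majority
\cite{Dutta08b}. The work closest to ours is that of Kanoria and
Manjunath \cite{Kanoria07}, who compute MAX in a random planar network
with $\Theta(n)$ transmissions in time $\Theta(\sqrt{n/\log n})$. We
know of no later improvement for MAX. Their theorem treats only
constant $\delta$, and their protocol makes $\Theta(n\log n)$
receptions, which dominate its energy. The cost of listening has been
studied in noiseless radio networks \cite{Chang17,Chang26}. It also
resembles the cost of a noisy decision tree, where MAX takes
$\Theta(n\log(1/\delta))$ queries \cite{Feige94,Zhu23} and $O(n)$
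queries require $\Omega(\log^* n)$ rounds \cite{Goyal10}. In a
network, however, no central agent directs the queries, and a node must
pay to find out when it should listen. In this paper we give matching
upper and lower bounds on time, transmissions and receptions for
oblivious protocols, for all $\delta\le1/3$.

\section{Model and Problem Description}
We use the network of \cite{Kanoria07}. The $n$ nodes are placed
independently and uniformly in $[0,1]^2$, and the protocol may depend
on the placement. Two nodes are \emph{neighbors} if they are within
distance $r_n=\sqrt{13.75\ln n/n}$. Time is slotted, and a
transmission carries one bit. A node can receive from a transmitting
neighbor if no other transmitter is within $(1+\Delta)r_n$ of the
receiver \cite{Gupta00}. We call such a (slot, receiver) pair an
\emph{opportunity}. In other slots the node can learn nothing.

Each opportunity is \emph{faulty} independently with probability
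$\epsilon_0\in(0,\frac12)$. If it is not faulty, it delivers the
transmitted bit. Under \emph{weak noise} a faulty opportunity delivers
the opposite bit. Under \emph{strong noise} it delivers a bit chosen by
a clairvoyant adversary \cite{Feige00}, who knows the data and all
faults in advance. Our protocols are deterministic and tolerate strong
noise. Our lower bounds hold under weak noise, even if the nodes share
random coins.

Node $i$ holds $x_i\in\{0,1\}$. A protocol has \emph{error $\delta$}
if, for every $x$ and every adversary, the sink $s$ outputs
$\max_i x_i$ with probability at least $1-\delta$. As in
\cite{Kanoria07}, protocols are \emph{oblivious}: the set of
transmitters in each slot is fixed in advance, and a node with nothing
to say sends a dummy bit. A node decides whether to listen at an
opportunity from its data, the coins and the bits it has received so
far. These decisions cannot cause collisions. An opportunity at which
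the node listens is a \emph{reception}.

Let $T$ be the number of transmissions. Let $\bar R$ be the expected
number of receptions, maximized over data and adversaries, and let
$\hat R$ be the largest number in any execution. Energy model \EMtwo{}
of \cite{Kanoria07} counts only transmissions. Model \EMone{} charges
constants $E_t>0$ per transmission and $E_r>0$ per reception. The
\emph{expected energy} is then $E_tT+E_r\bar R$ and the
\emph{worst-case energy} is $E_tT+E_r\hat R$. Computation and sleeping
are free.

Let $\log^* y$ be the number of applications of $\log_2$ that bring $y$
to at most $1$. For $0<\delta\le\frac13$ and $\rho>0$ put
\begin{gather*}
  L=\ln\frac1\delta,\qquad \phi=1+\ln L+\frac{L}{\ln n},\\
  \psi(\rho)=\max\{0,\ \log^* n-\log^*\rho\}.
\end{gather*}
Also put $\gamma=1-2\epsilon_0$ and
$\lambda=(1-\epsilon_0)/\epsilon_0$. Implied constants, and the meaning
of ``large $n$'', depend only on $\epsilon_0,\Delta,E_t,E_r$ and on
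quantities declared fixed. In particular, $\delta$ and $\rho$ may vary
with $n$.

\subsection{Summary of Results and Organization}
The following statements hold with high probability over the placement.
Every oblivious protocol with error $\delta$ needs
$\Omega(\sqrt{n/\log n}+L)$ time and $\Omega(nL)$ expected receptions.
Given a budget of $\rho n$ receptions, with $\rho\ge CL$ for a suitable
constant $C$, the least number of transmissions is
\begin{align*}
  &\Theta\big(n\phi+n\psi(\rho)\big) &&\text{subject to } \bar R\le\rho n,\\
  &\Theta\Big(n\phi+\frac{n\log\log n}{\rho}\Big) &&\text{subject to } \hat R\le\rho n.
\end{align*}
Both are attained in time $O(\sqrt{n/\log n}+L)$.

For fixed $\delta$, we can therefore keep the $O(n)$ transmissions and
the time of \cite{Kanoria07} while reducing its $\Theta(n\log n)$
receptions. We need only $O(n\log\log n)$ in the worst case, or $n$
times any fixed iterate of the logarithm in expectation. With more
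transmissions we reach the optimal energies stated in the abstract. The
freedom to choose when to listen is necessary for these savings. It is
not needed for the bounds on time and transmissions alone.

Section~\ref{sec:upper} gives the protocols
(Theorem~\ref{thm:upper}) and Section~\ref{sec:lower} the lower bounds
(Theorem~\ref{thm:lower}). Section~\ref{sec:disc} derives the optimal
energies. Each lemma is stated after the argument that proves it.

\section{Protocols for MAX}
\label{sec:upper}
As in \cite{Newman04,Kanoria07}, we look for a \emph{witness}, that is,
a node with data $1$, and then verify it. The search has to succeed in
only one place, whereas verification has to be reliable everywhere. To
save receptions we let few nodes listen during the search, and carry
out the expensive verification in few cells.

We use the tessellation of \cite{Kanoria07} into $M=\Theta(n/\log n)$
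square cells of side $\lceil\sqrt{n/(2.75\ln n)}\rceil^{-1}$. Call the
placement \emph{regular} if every cell has between $0.09\ln n$ and
$6\ln n$ nodes. The mean number is $(2.75-o(1))\ln n$, so Chernoff
bounds and a union bound give the following; see also Lemma~3.1 of
\cite{Xue04}.

\begin{lemma}
  The placement is regular with probability $1-o(1)$.
\end{lemma}

Fix a regular placement and let $m=\lfloor0.09\ln n\rfloor$. Every node
has at most $D=O(\log n)$ neighbors. Nodes in the same cell, or in
cells sharing a side, are neighbors. Color the cells periodically with
$O(1)$ colors, so that cells of one color are more than $(2+\Delta)r_n$
apart. By cycling through the colors, every cell can make one
collision-free transmission in every $O(1)$ slots. Each cell has a
designated \emph{center}, and $s$ is the center of its cell.

When we say that a step \emph{fails with probability at most $p$}, we
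mean that it works, for every adversary, outside a set of fault
patterns of probability at most $p$. This set may depend on $x$, but
not on the adversary or on the results of earlier steps. Failure
probabilities can therefore be added.

\subsection{Operations Within a Cell}
We use three standard tools.

\emph{Messages.} Repeating each bit a constant number of times reduces
the fault probability to any desired constant. On top of this, use a
Gilbert--Varshamov code of relative distance $\frac14$. By Hoeffding's
inequality, for $u\ge1$, one of $g$ messages can be sent in
$O(u+\log g)$ transmissions with failure probability at most $e^{-u}$
at each receiver.

\emph{Majorities.} If $a$ independent events each have probability at
most $p\le\frac12$, then at least half of them occur with probability
at most
\begin{equation}
  \label{eq:maj}
  \big(4p(1-p)\big)^{a/2}.
\end{equation}

\emph{Sequential reading} (compare \cite{Feige94}). Suppose a bit is
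transmitted $\ell$ times. A reader with integer threshold $w$ listens
until the zeros received outnumber the ones by $w$, and then stops and
\emph{rejects}. If this never happens, it \emph{accepts}. Let $Z_k$ be
the number of non-faulty minus the number of faulty opportunities among
the first $k$, continued with fictitious steps for $k>\ell$. This is a
random walk with drift $\gamma$. Let $\tau$ be the time at which it
first reaches $w$. Whatever the adversary does, a $1$ is rejected only
if $Z$ reaches $-w$, which has probability at most $\lambda^{-w}$. A
$0$ costs at most $\tau$ receptions, and is rejected if $\tau\le\ell$.
Wald's identity and Hoeffding's inequality give
\begin{equation}
  \label{eq:walk}
  \E\tau=\frac w\gamma,\qquad
  \prob{\tau>k}\le e^{-\gamma^2k/8}\ \text{ for } k\ge\frac{2w}\gamma .
\end{equation}

Now let $G$ be an ordered group of $g$ nodes in one cell. One of them
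is the \emph{leader} and $a$ others are \emph{jurors}, where
$1\le a<g$. Let $u$ be a positive integer. We define two operations on
$G$.

The operation $\textsc{Screen}(a,u)$ looks for a witness. Each node of
$G$ in turn transmits its data $\ell$ times. Each juror reads the nodes
sequentially with threshold $w$, and stops at the first node it
accepts. It uses its own data without listening. It gives up, and picks
an arbitrary node, if all nodes are rejected or if it would exceed
$\lceil2gw/\gamma\rceil+\ell$ receptions. It then sends the name of its
chosen node to the leader, with failure probability at most
$e^{-2u}/8$. The leader takes a most frequent name.

Suppose $G$ has a witness. A juror picks the first witness unless that
node's walk reaches $-w$, or one of the $g$ times $\tau$ exceeds
$\ell$, or their sum exceeds $\lceil2gw/\gamma\rceil$. The sum is
distributed as the time for one walk to reach $gw$. If
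$\ell\ge2w/\gamma$, then by (\ref{eq:walk}) these events have total
probability at most
\[
  \lambda^{-w}+ge^{-\gamma^2\ell/8}+e^{-\gamma gw/4}.
\]
This is at most $e^{-2u}/8$ for suitable $w=O(u)$ and
$\ell=O(u+\log g)$. The failure events of different jurors, including
those of their messages, involve disjoint sets of opportunities. So
(\ref{eq:maj}) applies with $p=e^{-2u}/4$.

\begin{lemma}
  \label{lem:screen}
  $\textsc{Screen}(a,u)$ uses $O(g(u+\log g))$ transmissions and at
  most $O(aug)$ receptions. If $G$ has a witness, the leader obtains
  one, with failure probability at most $e^{-au}$.
\end{lemma}

The operation $\textsc{Test}(a,u)$, for odd $u$, checks one node. The
leader either holds the name of a \emph{candidate} in $G$ or is
\emph{idle}. Put $\eta=\gamma e^{-u}/12$. Choose $w=O(u)$ with
$\lambda^{-w}\le\eta$, and $\ell=O(u+\log g)$ with
$\prob{\tau>\ell}\le1/g$.
\begin{enumerate}
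\item The leader transmits $\ell$ copies of a bit, which is $0$ if it
  is idle and $1$ otherwise. The jurors read it sequentially with
  threshold $w$. Those that reject do no further listening.
\item The leader sends the candidate's name, with failure probability
  at most $\eta$ at each juror.
\item Every node of $G$ transmits its data $u$ times. A juror listens
  only to the node whose name it decoded, and takes the majority. If
  that node is itself, it uses its own data.
\item Each juror sends its result to the leader, with failure
  probability at most $\eta$. The majority of the results is the
  \emph{verdict}.
\end{enumerate}

Call a juror \emph{bad for $i\in G$} if its walk in step~1 reaches
$-w$, or its message in step~2 or~4 fails, or most of its opportunities
to hear $i$ in step~3 are faulty. For fixed $i$ these events are
independent across jurors. Each has probability at most
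\begin{align*}
  &3\eta+\min\{\epsilon_0,\ e^{-\gamma^2u/2}\}\\
  &\qquad\le p:=\min\Big\{\frac12-\frac\gamma4,\ 2e^{-\gamma^2u/2}\Big\}.
\end{align*}
There is a constant $\kappa\in(0,1]$ with $4p(1-p)\le e^{-2\kappa u}$
for all $u\ge1$. Let $F_i$ be the event that at least half the jurors
are bad for $i$. By (\ref{eq:maj}), $\prob{F_i}\le e^{-\kappa au}$.

If the leader is idle, a juror makes at most $\tau$ receptions, plus
$O(u+\log g)$ more if $\tau>\ell$. This bound has expectation $O(u)$.
The leader makes $O(au)$ receptions.

\begin{lemma}
  \label{lem:test}
  $\textsc{Test}(a,u)$ uses $ug$ transmissions in step~3,
  $O(au+\log g)$ other transmissions, and at most $O(a(u+\log g))$
  receptions. There are events $F_i$, $i\in G$, determined by the
  faults and of probability at most $e^{-\kappa au}$, such that if the
  candidate is $i$ and $F_i$ does not occur, the verdict is $x_i$. If
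  the leader is idle, the number of receptions is bounded by a function
  of the faults whose expectation is $O(au)$.
\end{lemma}

The adversary can influence which node becomes the candidate. We will
therefore always exclude $F_i$ for all possible candidates $i$.

\subsection{Stage 1: Intra-cell Search}
In this stage each center obtains a candidate from its cell. We run a
tournament on groups whose sizes grow as a tower, in the spirit of
\cite{Feige00}.

Let $b_1$ be the least power of two that is at least $C_0L$, where
$C_0\ge16$ is a large constant. Put $b_{k+1}=2^{b_k}$ and $g_k=b_k^3$.
Let $J\ge0$ be the number of indices $k$ with $g_k\le m$. For $k\le J$,
cut the list of nodes in each cell into consecutive blocks of size
$g_k$, and merge any remainder into the last full block. These are the
\emph{level-$k$ groups}. Their sizes lie in $[g_k,2g_k)$. The
level-$(J+1)$ groups are the cells, led by their centers. The
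partitions are nested, because $g_k$ divides $g_{k+1}$. For all
$k\le J+1$, a level-$k$ group has at most $70g_k$ nodes.

Each level-$1$ group obtains its candidate from $\textsc{Screen}(a,u)$
with $a=\min\{b_1,m-1\}$ and $u=\lceil b_1/a\rceil$. Here
$b_1\le au\le2b_1$ and $u=O(1+L/\log n)$. In total this takes
$O(n\phi)$ transmissions and $O(nL)$ receptions.

Then, for $k=1,\dots,J$, each level-$k$ group applies
$\textsc{Test}(b_k^2,1)$ to its candidate. Its leader reports the name
and the verdict to the leader of the enclosing level-$(k+1)$ group,
with failure probability at most $e^{-b_k^2}$. That leader adopts the
first candidate reported with verdict $1$. If there is none, it adopts
an arbitrary member of its group.

Fix a witness, and let $G_k$ be the level-$k$ group containing it. The
candidate of $G_1$ is a witness except with probability $e^{-b_1}$.
Suppose the candidate of $G_k$ is a witness. Then so is that of
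$G_{k+1}$, unless a report to its leader fails or one of the level-$k$
events $F_i$, $i\in G_{k+1}$, occurs. For large $C_0$ these exceptions
have probability at most
\[
  140\cdot2^{3b_k}e^{-\kappa b_k^2}\le e^{-b_k}.
\]
So the search in this cell fails with probability at most
$e^{-b_1}+\sum_ke^{-b_k}\le3e^{-b_1}\le\delta/4$.

At level $k$, step~3 of the tests takes exactly $n$ transmissions. All
other transmissions and all receptions at that level number
$(n/g_k)\,O(b_k^2\log b_k)$, and these terms sum to $O(n)$ over $k$.

Given a reception budget $\rho$, we save transmissions by reusing
recorded bits, as in \cite{Newman04}. Let $J_0$ be the number of
$k\le J$ with $g_k\le\rho/4$. If $J_0\ge1$, every node first transmits
its data once, and all other members of its level-$J_0$ group record
what they hear. This takes at most $\rho n/2$ receptions. The tests at
levels $k\le J_0$ use the recordings in place of step~3. The error
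analysis is unchanged, since it used no independence between levels.

Each remaining level has $\rho<4b_k^3\le2^{b_k}$ and $b_k\le n$, so
\[
  \log^*\rho-1\le\log^*b_k\le\log^*n .
\]
The integers $\log^*b_k$ are distinct. Hence at most $\psi(\rho)+2$
levels remain. Finally, each cell makes
$O((\phi+\log^*n)\log n)=O(L+\log^2n)$ transmissions, which bounds the
time.

\begin{lemma}
  \label{lem:stage1}
  Stage~1 takes time $O(L+\log^2n)$ and at most $n\psi(\rho)+O(n\phi)$
  transmissions. Every execution has at most $\rho n/2+O(nL)$
  receptions. In any given cell that has a witness, the center's
  candidate is a witness, with failure probability at most $\delta/4$.
\end{lemma}

\subsection{Computation Along a Line of Cells}
Let $v_1,\dots,v_q$ be the centers of consecutive cells in a row or
column, and let $v_j$ hold a bit $z_j$. We want the prefix maxima
$y_j=\max_{j'\le j}z_{j'}$, with constant delay per hop. In
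\cite{Kanoria07} this kind of step is done by applying the coding
theorem of Rajagopalan and Schulman \cite{Rajagopalan94} to short
segments. We give a direct version of that argument which covers strong
noise. It uses tree codes.

\begin{theorem}[Schulman \cite{Schulman96}]
  There is a finite alphabet with which the edges of a complete binary
  tree of any depth can be labeled as follows. If two vertices of equal
  depth lie $d$ levels below their last common ancestor, then the label
  sequences leading to them from that ancestor differ in at least $d/2$
  positions.
\end{theorem}

Let $K$ be a positive integer, and first suppose $q\le K+1$. Center
$v_j$ keeps a counter $h_j$, starting from $h_j(0)=0$, and makes $K$
moves of $\pm1$. Its moves trace a path in the binary tree. After each
move it sends the label of the new edge to $v_{j+1}$. Constant
repetition makes each label faulty independently with probability at
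most a small constant $p$. Move $k$ of $v_j$ takes place in round
$j+k$, and a round lasts $O(1)$ slots.

The moves are chosen as follows. If $z_j=1$, then $v_j$ always moves
up. If $z_1=0$, then $v_1$ always moves down. In the remaining case,
$v_j$ decodes the $k$ labels received from $v_{j-1}$ to a nearest path,
which gives an estimate of $h_{j-1}(k)$. It moves up if this estimate
exceeds $h_j(k-1)$, and down otherwise. At the end it declares $y_j=1$
if and only if $h_j(K)>0$.

Call $(j,k)$ \emph{bad} if, for some $1\le d\le k$, at least $d/4$ of
the labels numbered $k-d+1,\dots,k$ that reach $v_j$ are faulty. If
$(j,k)$ is not bad, the distance property makes the estimate correct.

Let $W_j(k)$ count the wrong moves among the first $k$ moves of $v_j$,
where the right direction is up if and only if $y_j=1$. Suppose move
$k$ is wrong and $(j,k)$ is not bad. Then $j\ge2$ and $z_j=0$, so
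$y_j=y_{j-1}$. The numbers $h_j(k-1)$ and $h_{j-1}(k)$ have opposite
parity, so $v_j$ moves towards $h_{j-1}(k)$ without passing it.
Therefore $W_j(k)\le W_{j-1}(k)$. By induction on $j+k$, there is
always a \emph{chain} of $N=W_j(k)$ bad pairs
$(j_1,k_1),\dots,(j_N,k_N)$ with
\[
  j_1\le\dots\le j_N\le j,\qquad k_1<\dots<k_N\le k.
\]
A wrong declaration thus requires a chain of $\lceil K/2\rceil$ bad
pairs. There are at most $2^K\cdot2^{2K}$ possible chains of this
length.

Fix such a chain and suppose all its pairs are bad. For each $j$ in
turn, repeatedly take the latest uncovered pair $(j,k)$ of the chain,
and cover an interval of labels ending at $k$ that shows it to be bad.
The intervals are disjoint, their total length $d$ is at least $K/2$,
and at least $d/4$ of their labels are faulty. The intervals are
determined by the chain and the sequence of their lengths, and at most
$2^d$ sequences have sum $d$. Hence, for small enough $p$, the failure
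probability is at most
\[
  2^{3K}\sum_{d\ge K/2}2^d\cdot2^dp^{d/4}\le e^{-K}.
\]

For larger $q$, cut the line into segments of $K$ links, the last
possibly shorter, and process them in order. An endpoint shared by two
segments enters the second with the prefix maximum that it found in the
first. Finally, each $v_j$ sends $y_j$ to $v_{j+1}$, with failure
probability at most $e^{-K}$.

\begin{lemma}
  \label{lem:line}
  Every $v_j$ can learn whether $z_{j'}=1$ for some $j'<j$, in time
  $O(q+K)$ and with $O(K)$ transmissions and receptions per center. The
  total failure probability is at most $2qe^{-K}$.
\end{lemma}

\subsection{Stage 2: Inter-cell Selection and Verification}
A verification with $\Theta(\log n)$ jurors costs
$\Theta(\log n\log\log n)$ receptions, because each juror has to learn
the candidate's name. We can afford this in only one cell out of
$\log\log n$, so we first select cells with a cheaper test.

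Put $\nu=\lceil\ln\ln n\rceil$ and $K=\lceil L+3\ln n\rceil$. Then
$MK=O(n+nL/\log n)$. Cut every row of cells into \emph{strips} of
between $\nu$ and $2\nu$ consecutive cells.

For $A\ge1$, a \emph{test of strength $A$} is $\textsc{Test}(a,u)$ on a
whole cell, with $a=\min\{\lceil A/\kappa\rceil,m-1\}$ and $u$ the
least odd integer such that $\kappa au\ge A$. Then $au=O(A)$ and
$u=O(1+A/\log n)$. Such a test uses $O(A+\log n)$ transmissions and at
most $O(A\nu)$ receptions, and has $\prob{F_i}\le e^{-A}$.

The stage has four steps.
\begin{enumerate}
\item[(a)] Every cell tests its candidate with strength $L+2\ln\ln n$.
  It is \emph{flagged} if the verdict is $1$.
\item[(b)] Every strip applies Lemma~\ref{lem:line} to its flags. A
  cell is \emph{selected} if it is flagged and its center concludes
  that no earlier cell of the strip is flagged.
\item[(c)] Every cell runs a test of strength $K$, in which the center
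  is idle unless the cell is selected. The center sets $z=1$ if the
  cell is selected and the verdict is $1$, and $z=0$ otherwise.
\item[(d)] Lemma~\ref{lem:line} is applied along all rows, from both
  sides towards the sink's column, and then along that column, from
  both sides towards the sink. The sink outputs the maximum of the bits
  $z$.
\end{enumerate}

The lines in (b) and (d) have at most $5M$ centers in all, counted with
repetition. So, except with probability
$(10M+n)e^{-K}\le11\delta/n^2$, all lines work and no event $F_i$ of
step~(c) occurs anywhere. Assume this. If $x=0$, every $z$ is $0$ and
the output is correct.

If $x\ne0$, fix a cell that has a witness. Its candidate is a witness
except with probability $\delta/4$. Its strip has at most $12\nu\ln n$
nodes. So all verdicts of step~(a) in this strip are correct except
with probability $12\nu\delta/\ln n$. Outside these events the strip
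has a flagged cell, and the first such cell is selected and has a
witness as its candidate. That cell sets $z=1$, and the output is
correct. For large $n$ the total error probability is below $\delta$.

The stage uses $O(MK)$ transmissions and $O(\sqrt M+K)$ time. Step~(a)
makes $O(M(L+\nu)\nu)=O(nL)$ receptions, and steps (b) and (d) make
$O(MK)$. In step~(c), the idle cells make $O(MK)$ receptions in
expectation, by Lemma~\ref{lem:test}. At most $M/\nu$ cells are
selected unless (b) fails, which has probability at most $1/n$. The
selected cells therefore contribute $O(K\nu)(M/\nu+M/n)=O(MK)$ in
expectation.

For a bound that holds in every execution, we change step~(c) to use
fewer jurors and more repetitions. Assume $\rho\ge L$. For a constant
$C_1$ take
\[
  a=\Big\lceil(m-1)\min\Big\{1,\frac{\rho}{C_1\nu}\Big\}\Big\rceil ,
\]
and let $u$ be the least odd integer with $\kappa au\ge K$. The error
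analysis is the same. We have $au=O(K)$ and $a\nu\le\nu+m\rho/C_1$. So
step~(c) always makes at most $O(MK)+O(\rho n/C_1)$ receptions, and we
choose $C_1$ to make the last term at most $\rho n/4$. Since
$\rho\ge L$,
\[
  u=O\Big(\frac{K}{\log n}\Big(1+\frac\nu\rho\Big)\Big)
   =O\Big(1+\frac{L}{\log n}+\frac\nu\rho\Big).
\]
The step now takes $O(n\phi+n\nu/\rho)$ transmissions and
$O(L+\log^2n)$ time.

\begin{lemma}
  \label{lem:stage2}
  Stages 1 and 2 together have error $\delta$. Stage~2 takes time
  $O(\sqrt{n/\log n}+L)$. It can be run with $O(n\phi)$ transmissions
  and $O(nL)$ expected receptions. For $\rho\ge L$, it can instead be
  run with $O(n\phi+n\nu/\rho)$ transmissions and at most
  $\rho n/4+O(nL)$ receptions in every execution.
\end{lemma}

Observe that $\psi(\rho)=O(1+\nu/\rho)$. Indeed, $\psi(\rho)=O(1)$ if
$\rho\ge\sqrt\nu$, and otherwise
$\psi(\rho)\le\log^*n=O(\sqrt\nu)=O(\nu/\rho)$. Choose $C$ so that the
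$O(nL)$ receptions in Lemmas~\ref{lem:stage1} and~\ref{lem:stage2}
total at most $CLn/4$. The two lemmas give our main theorem.

\begin{theorem}
  \label{thm:upper}
  There is a constant $C$ such that the following holds for large $n$,
  every regular placement, every $0<\delta\le\frac13$ and every
  $\rho\ge CL$. Under strong noise, MAX of binary data can be computed
  with error $\delta$ in time $O(\sqrt{n/\log n}+L)$ by a deterministic
  oblivious protocol with
  \[
    \bar R\le\rho n,\qquad T\le n\psi(\rho)+O(n\phi),
  \]
  and also by one with
  \[
    \hat R\le\rho n,\qquad T=O\Big(n\phi+\frac{n\log\log n}{\rho}\Big).
  \]
\end{theorem}

\section{Optimality of the Protocols}
\label{sec:lower}
Fix a regular placement with $n$ large, and an oblivious protocol with
error $\delta\le\frac13$ under weak noise. Let $P_0$ and $\E_0$ denote
probability and expectation when $x=0$. For $i\ne s$, let $P_i$ denote
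probability when $i$ is the only witness. Let $t_i$ be the number of
transmissions of $i$, let $R_i$ be the number of receptions of these
transmissions, and put $\rho_i=\E_0R_i$. Then $\sum_i\rho_i\le\bar R$.
On any record that determines the output, the data processing
inequality for relative entropy gives
\begin{equation}
  \label{eq:kl}
  \KL(P_0\|P_i)\ge(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac L5 .
\end{equation}

\subsection{Dependence on the Error Probability}
A node's data may affect when it listens, so the record has to be
chosen with care. Let $I$ be a set of nodes other than $s$, no two of
which are neighbors, and let all data outside $I$ be $0$. The
\emph{$I$-history} consists of the coins, the bits at all opportunities
of nodes in $I$ (whether or not they listen), and the bits actually
received by the other nodes. The history before a slot determines which
nodes outside $I$ listen in that slot and what they send. It also
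determines what each node in $I$ would send with either data value.

Reveal the coins, and then the bits one at a time in order of slots.
For $i\in I$, a bit has the same conditional law under $P_i$ and $P_0$
unless it is a reception from $i$. This gives the following property.
\begin{itemize}
\item[($*$)] The likelihood ratio $dP_i/dP_0$ of any initial part of
  the history has one factor for each reception from $i$ in that part.
  Each factor lies in $[1/\lambda,\lambda]$ and has conditional mean
  $1$ under $P_0$.
\end{itemize}

Taking $I=\{i\}$ gives $\KL(P_0\|P_i)\le\rho_i\ln\lambda$. By
(\ref{eq:kl}), $\rho_i=\Omega(L)$ for all $i\ne s$, and so
$\bar R=\Omega(nL)$. Since $\rho_i\le Dt_i$, we get $T\ge n-1$ and
$T=\Omega(nL/\log n)$. A slot has at most $n$ receptions, so the time
is $\Omega(L)$. It is also $\Omega(1/r_n)$, since some node is at
distance at least $\frac12$ from the sink.

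We next show $T=\Omega(n\ln L)$. This bound also follows from the
decision tree results of Goyal, Kindler and Saks \cite{Goyal08}, in the
way they are used in \cite{Dutta08a}. We include a short proof, which
uses their device of recording both possible transmissions.

Fix the coins, and let $Y_v$ be the bits at all opportunities of $v$.
For each transmission, record the two bits that its sender $v$ would
send with data $0$ and with data $1$, given the earlier part of $Y_v$.
Append the output of the sink, whose data is $0$. This gives a string
$\Pi$ of $2T+1$ bits.

For a possible value $\pi$ of $\Pi$, let $A_v$ be the set of values of
$Y_v$ consistent with the entries of $\pi$ produced by $v$. Let $Q_v$
be the law of independent noisy copies of the data-$0$ entries of $\pi$
at the opportunities of $v$. Define $Q_{v,i}$ in the same way, but with
the data-$1$ entries for the transmissions of $i$. Then
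\[
  P_0(\pi)=\prod_vQ_v(A_v),\qquad P_i(\pi)=\prod_vQ_{v,i}(A_v).
\]
Put $q_{v,i}=Q_{v,i}(A_v)/Q_v(A_v)$. The product $P_0(\pi)q_{v,i}$ is
the law of $\Pi$ in the experiment where only $v$ is sent the data-$1$
bits of $i$. Hence $\E_0q_{v,i}=1$.

Let $t=2T/n$, and let $V$ be the set of $i\ne s$ with $t_i\le t$. Then
$|V|\ge n/2-1$. For $i\in V$, the density $dQ_{v,i}/dQ_v$ lies in
$[\lambda^{-t},\lambda^t]$ and depends only on the block of $Y_v$ that
comes from $i$. Its mean is $1$ under $Q_v$ and $q_{v,i}$ under
$Q_v(\cdot\,|A_v)$. Let $\sigma_{v,i}$ be the total variation distance
between the laws of the block under these two measures. Then
$|q_{v,i}-1|\le\lambda^t\sigma_{v,i}$ and $q_{v,i}\ge\lambda^{-t}$. The
blocks are independent under $Q_v$, so Pinsker's inequality and
superadditivity of relative entropy give
\[
  2\sum_{i\in V}\sigma_{v,i}^2\le\KL\big(Q_v(\cdot\,|A_v)\,\|\,Q_v\big)
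  =\ln\frac1{Q_v(A_v)}.
\]
Using $-\ln q\le(1-q)+(1-q)^2/q$, we obtain for the laws of $\Pi$
\begin{align*}
  \sum_{i\in V}\KL(P_0\|P_i)
  &=\sum_{i\in V}\sum_v\E_0[-\ln q_{v,i}]\\
  &\le\frac{\lambda^{3t}}2\,\E_0\ln\frac1{P_0(\Pi)}\le\lambda^{3t}T .
\end{align*}
The last step holds because $\Pi$ has entropy at most $(2T+1)\ln2$.
Average over the coins and apply (\ref{eq:kl}). This gives
$L\le6t\lambda^{3t}$. As $t\ge1$, we conclude that $t=\Omega(1+\ln L)$.

\begin{lemma}
  \label{lem:basic}
  The protocol takes time $\Omega(\sqrt{n/\log n}+L)$, and has
  $T=\Omega(n\phi)$ and $\bar R=\Omega(nL)$.
\end{lemma}

\subsection{A Lone Witness Must Be Heard Often}
Let $B=\frac14\log_\lambda n$. Call $i\ne s$ \emph{heavy} if
$P_i(R_i>B)\ge\frac14$. Suppose that more than $\sqrt n$ nodes other
than $s$ are not heavy. Among them choose a set $I$ of at least
$\sqrt n/(D+1)\ge n^{1/3}$ nodes, no two of which are neighbors, and
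work with the $I$-history.

For $i\in I$, let $\Lambda_i$ be the product of the first
$\min\{R_i,\lfloor B\rfloor\}$ factors in ($*$). The factors for
distinct $i,j\in I$ belong to distinct revealed bits. So both
$\Lambda_i$ and $\Lambda_i\Lambda_j$ are final values of martingales of
mean $1$ under $P_0$, and the $\Lambda_i$ are uncorrelated. Also
$\E_0\Lambda_i^2\le\lambda^B\E_0\Lambda_i=n^{1/4}$. Their average
$\Lambda$ therefore has mean $1$ and variance at most $n^{-1/12}$.

Let $S$ be the event that the sink outputs $1$. On $\{R_i\le B\}$,
$\Lambda_i$ is the full likelihood ratio. So for every $i\in I$,
\[
  \E_0[\Lambda_i\mathbf 1_S]\ge P_i(S,\ R_i\le B)\ge\frac23-\frac14=\frac5{12}.
\]
On the other hand,
\[
  \E_0[\Lambda\mathbf 1_S]\le P_0(S)+\E_0|\Lambda-1|\le\frac13+n^{-1/24}.
\]
For large $n$ this is a contradiction.

\begin{lemma}
  \label{lem:heavy}
  At least $n-1-\sqrt n$ nodes are heavy.
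\end{lemma}

If the listening schedule is also fixed in advance, each $R_i$ is a
constant, and it exceeds $B$ for heavy $i$. Such a protocol makes
$\Omega(n\log n)$ receptions. This is an analogue of the bound for
noisy circuits and nonadaptive noisy queries in \cite{Reischuk91}.

\subsection{Expected Number of Receptions}
We show that the audience of a witness can grow by at most one
exponential per transmission. A similar growth underlies the bound on
rounds for noisy decision trees in \cite{Goyal10}. Here the number of
rounds is unrestricted, and nodes may send arbitrary functions of what
they know.

Fix a heavy node $i$ and use the $\{i\}$-history. Put
$\theta=2\log_2\lambda$, $y_0=\max\{\rho_i,C_2\}$ and
$y_{k+1}=2^{y_k}$, where $C_2$ is a large constant. Let $R_{i,k}$ count
the receptions of the first $k$ transmissions of $i$. For
$0\le k<t_i$, define
\[
  H_k=\{R_{i,k}\le y_k/\theta,\ R_{i,k+1}>y_{k+1}/\theta\}.
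\]
Nodes decide to listen before they hear. So $H_k$ is determined by the
history before the slot of transmission $k+1$. By ($*$), the likelihood
ratio of that history is at most $\lambda^{y_k/\theta}=2^{y_k/2}$ on
$H_k$. Markov's inequality under $P_0$ gives
\[
  P_i(H_k)\le2^{y_k/2}\,\frac{\theta\rho_i}{y_{k+1}}
  \le\theta y_k2^{-y_k/2}.
\]
For large $C_2$ these bounds sum to less than $\frac14$. Since
$R_{i,0}=0$, it follows that $P_i(R_i>y_{t_i}/\theta)<\frac14$. As $i$
is heavy, $y_{t_i}>\theta B=\frac12\log_2n$. Therefore
\begin{equation}
  \label{eq:tower}
  t_i\ge\log^*n-\log^*\rho_i-O(1).
\end{equation}

Suppose $\bar R\le\rho n$. We may assume $\rho\ge2$, since raising
$\rho$ to $2$ changes $\log^*\rho$ by at most $1$. For $z\ge2$ we have
$2^z\ge2z$, so exponentiating $\rho$ a total of $\lceil y/\rho\rceil$
times gives at least $y$. Thus $\log^*y\le\log^*\rho+1+y/\rho$ for all
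$y\ge0$, and $\sum_i\log^*\rho_i\le n(\log^*\rho+2)$. Summing
(\ref{eq:tower}) over the heavy nodes gives the next lemma.

\begin{lemma}
  \label{lem:mean}
  If $\bar R\le\rho n$, then $T\ge n\psi(\rho)-O(n)$.
\end{lemma}

\subsection{Worst-case Number of Receptions}
Suppose $\hat R\le\rho n$, and fix the coins. A node $v$ with data $0$
listens according to a binary decision tree. Each internal vertex names
the next opportunity at which $v$ listens, and the bit received selects
a child. Let $d_v$ be the depth of this tree. Fewer than $2^{d_v}$
opportunities appear in it. When $x=0$, the noise leads all nodes along
their deepest branches with positive probability. Hence
$\sum_vd_v\le\rho n$.

Let $U_i$ be the number of opportunities to hear $i$ that appear in the
trees of its neighbors. It depends only on the coins. Under $P_i$ these
neighbors have data $0$, so $R_i\le U_i$. Thus $\E U_i\ge B/4$ for
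heavy $i$.

At least $n/3$ heavy nodes have $t_i\le2T/n$. Sum $U_i$ over these
nodes. A listener $v$ contributes at most $\min\{2^{d_v},2DT/n\}$ to
the sum. At most $2\rho n/\log_2\ln n$ listeners have
$2^{d_v}>\sqrt{\ln n}$. Averaging over the coins,
\[
  \frac{nB}{12}\le n\sqrt{\ln n}+\frac{4DT\rho}{\log_2\ln n}.
\]
Here $B=\Theta(\log n)$ and $D=O(\log n)$, so
$T\rho=\Omega(n\log\log n)$. Together with
Lemmas~\ref{lem:basic}--\ref{lem:mean}, this proves the converse of
Theorem~\ref{thm:upper}.

\begin{theorem}
  \label{thm:lower}
  Let $n$ be large, the placement regular, $0<\delta\le\frac13$ and
  $\rho>0$. Every oblivious protocol that computes MAX with error
  $\delta$ under weak noise satisfies the following.
  \begin{enumerate}
  \item It takes time $\Omega(\sqrt{n/\log n}+L)$, and has
    $T=\Omega(n\phi)$ and $\bar R=\Omega(nL)$.
  \item If $\bar R\le\rho n$, then $T\ge n\psi(\rho)-O(n)$.
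  \item If $\hat R\le\rho n$, then $T=\Omega(n\log\log n/\rho)$.
  \item If its listening schedule is fixed in advance, it makes
    $\Omega(n\log n)$ receptions.
  \end{enumerate}
\end{theorem}

\section{Discussion}
\label{sec:disc}
\subsection{Minimum Energy}
Under \EMtwo{}, take $\rho=CL+n$ in Theorem~\ref{thm:upper}, so that
$\psi(\rho)=0$. Under \EMone{}, take $\rho=CL$ for expected energy and
$\rho=CL+\sqrt{\ln\ln n}$ for worst-case energy, and note that
$\phi=O(L)$.

Conversely, part~1 of Theorem~\ref{thm:lower} gives the terms
$\Omega(n\phi)$ and $\Omega(nL)$. Part~2, with $\rho=\bar R/n$, shows
that the expected energy is at least
\[
  E_t\,n\log^*n+n(E_r\rho-E_t\log^*\rho)-O(n),
\]
and $E_r\rho-E_t\log^*\rho$ is bounded below. Part~3, with
$\rho=\hat R/n$, gives $T\hat R=\Omega(n^2\log\log n)$. Hence
$T+\hat R=\Omega(n\sqrt{\log\log n})$.

\begin{corollary}
  For large $n$, regular placements and $0<\delta\le\frac13$, under
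  either noise model, the least energy of an oblivious protocol for
  binary MAX with error $\delta$ is
  \begin{itemize}
  \item $\Theta\big(n(1+\ln L+L/\ln n)\big)$ under \EMtwo{};
  \item $\Theta\big(n(\log^*n+L)\big)$ in expectation under \EMone{},
    and more precisely $E_t\,n\log^*n\pm O(n)$ for fixed $\delta$;
  \item $\Theta\big(n(\sqrt{\log\log n}+L)\big)$ in the worst case
    under \EMone{}.
  \end{itemize}
  Each is attained in the optimal time $\Theta(\sqrt{n/\log n}+L)$.
\end{corollary}

For example, with $O(n\log\log n)$ transmissions the error can be made
as small as $n^{-\log\log n}$. Also, by part~4 of
Theorem~\ref{thm:lower}, the $\Theta(n\log n)$ energy of
\cite{Kanoria07} cannot be improved if listening must be scheduled in
advance.

\subsection{Larger Alphabets}
For data in a fixed finite ordered set $\mathcal X$, run the binary
protocol once for each threshold, with error $\delta/|\mathcal X|$ and
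budget $\rho/|\mathcal X|$. The lower bounds apply after restricting
the data to two values. So the orders of growth above are unchanged,
with constants that depend on $|\mathcal X|$. The exact coefficient of
$n\log^*n$ is established only for binary data.

\section{Conclusion}
For oblivious computation of MAX near the connectivity radius, the
optimal time and energy are now known up to constant factors for every
error probability $\delta\le\frac13$. Our lower bounds rely on the
fixed transmission schedule. They do not cover protocols in which a
node may skip its slot.

We have bounded the total energy of the network, and our protocols
place more of it on leaders and jurors than on other nodes. We have
also ignored computation. Exhaustive decoding of the tree codes takes
$2^{O(K)}$ steps, which is polynomial in $n$ and $1/\delta$, and so is
expensive when $\delta$ is very small.

\end{document}
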